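\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Dual Equation and the Hautus Condition for Linear Stochastic Systems in Infinite Dimensions: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Goreac's two main theorems on the Hilbert space valued system $dX=(AX+Bu)\,dt+CX\,dW$, where $A$ and $C$ may be unbounded. First, if $|Ce^{tA}|$ is locally square integrable in $t$ and the filtration has the martingale representation property, the dual backward equation has a unique mild solution. The solution is given by a Neumann series, and the dissipativity assumptions of the original theorem are not needed. If $|e^{tA}C|$ is also locally square integrable, the same series yields the duality between approximate controllability and observability. Second, under this last integrability condition alone, a generalized Hautus condition is necessary for approximate controllability, and even for approximate null-controllability. This follows by taking one weighted expectation of the state. Neither proof approximates $A$ or $C$.
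\end{abstract}

\section{Preliminaries}

We study the controlled equation
\begin{equation}\label{fw}
dX_t=(AX_t+Bu_t)\,dt+CX_t\,dW_t,\qquad X_0=x\in H,
\end{equation}
in a real separable Hilbert space $H$, together with its dual
\begin{equation}\label{bw}
dY_t=-(A^*Y_t+C^*Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=\xi\in L^2(\Omega,\F_T,P;H).
\end{equation}
System \eqref{fw} is \emph{approximately controllable at time $T$} if, for each $x$, the terminal states $X^{x,u}_T$ form a dense subset of $L^2(\Omega,\F_T,P;H)$. It is \emph{approximately null-controllable at time $T$} if, for each $x$, the closure of this set contains $0$.

For deterministic systems, an eigenvector of $A^*$ in the kernel of $B^*$ prevents controllability. This is the necessity half of the test of Fattorini \cite{fa} and Hautus \cite{ha}; Russell and Weiss \cite{rw} gave a quantitative form for exact observability. For stochastic systems in finite dimensions, Buckdahn, Quincampoix and Tessitore \cite{bqt} characterized approximate controllability by an invariance condition. Recent finite-dimensional results are due to L\"u and Wang \cite{lw} and, for Hautus-type criteria, to Sun \cite{sun}.

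The infinite-dimensional case with unbounded $C$ was treated by Goreac \cite{g}, whose paper has two main results. The first, \cite[Theorem 1]{g}, is the well-posedness of \eqref{bw}. Its proof regularizes both operators, derives uniform energy estimates from a joint dissipativity condition, and takes two successive weak limits. Uniqueness requires a further regularization. The second, \cite[Theorem 2]{g}, says that approximate controllability forces a Hautus condition on the operators $A^*+\lambda C^*$. It rests on the first theorem, on a duality formula, and on a transfer of controllability to a perturbed stochastic system. Each of the last two steps needs its own double approximation.

We prove both theorems directly, and independently of each other. For the first, we let the mild form of \eqref{bw} \emph{define} $Y$ from an arbitrary $Z$, and ask when this $Y$ is adapted. By It\^o's isometry, this happens exactly when
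\[
Z=\Phi^*\xi+\Gamma^*Z,
\]
where $\Phi$ and $\Gamma$ are forward stochastic convolutions. Since $\Gamma$ is a strict contraction for an equivalent norm, existence, uniqueness and the estimate follow together. For the second theorem we multiply $X$ by a stochastic exponential, an idea taken from \cite{g}, and then take expectations. The result solves a deterministic equation, to which the classical eigenvector argument applies.

Section 2 fixes the assumptions and compares them with those of \cite{g}. Section 3 solves the dual equation and proves the duality. Section 4 proves the necessary condition and ends with an example.

\section{Introduction}

Let $H$, $U$ and $\Xi$ be real separable Hilbert spaces, and write $L_2=L_2(\Xi,H)$ for the space of Hilbert--Schmidt operators. The operator $A$ generates a $C_0$-semigroup $S(t)=e^{tA}$ on $H$, and $B\in\mathcal L(U,H)$. The operator $C:D(C)\subset H\to\mathcal L(\Xi,H)$ is linear and densely defined. The process $W$ is a cylindrical Wiener process on $\Xi$ with respect to a filtration $(\F_t)$ satisfying the usual conditions. Controls are progressively measurable $U$-valued processes with $E\int_0^T|u_t|^2dt<\infty$. The horizon $T>0$ is arbitrary and fixed.

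Each statement below specifies which of the following assumptions it uses.

\medskip\noindent
\textbf{(H1)} \emph{For $t>0$, the map $h\mapsto S(t)Ch$ extends to an operator $G(t)\in\mathcal L(H,L_2)$, and $\int_0^T|G(t)|^2dt<\infty$.}

\medskip\noindent
\textbf{(H2)} \emph{For $t>0$, we have $S(t)H\subset D(C)$ and $K(t):=CS(t)\in\mathcal L(H,L_2)$, and $\int_0^T|K(t)|^2dt<\infty$.}

\medskip\noindent
\textbf{(H3)} \emph{Each $\eta\in L^2(\Omega,\F_T,P;H)$ equals $E[\eta\,|\,\F_0]+\int_0^Tg_s\,dW_s$ for some $g\in\HH$.}

\medskip\noindent
Here $\HH$ is the Hilbert space of square integrable, progressively measurable $L_2$-valued processes on $[0,T]$, with
\[
(g,h)=E\int_0^T\ip{g_s}{h_s}\,ds,\qquad \|g\|^2=(g,g).
\]
For $t>0$ and $s\ge0$ we have $G(t+s)h=S(s)G(t)h$ and $K(t+s)=K(t)S(s)$. Hence $G$, $K$ and their adjoints are strongly continuous on $(0,\infty)$.

\begin{remark}\label{compare}
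1. The standing assumptions a), b) of \cite{g} give $|G(t)|\le Lt^{-\gamma}$ with $\gamma<\frac12$, hence (H1). Parts 1) and 2) of its assumption (A1) give $|K(t)|\le Lt^{-\gamma}+\mathrm{const}$, hence (H2). Its assumption (B) implies both, with $\Xi=\R$. We never use the remaining conditions of \cite{g}: the joint dissipativity of $A$ and $C$, the dissipativity of $A$ and of $-A^2$, exponential stability, and self-adjointness.

2. For the augmented filtration of $W$, (H3) is the martingale representation theorem. It is not listed among the assumptions of \cite{g}, but it is invoked in the proof of Theorem 1 there. It cannot be omitted, because for $A=C=0$ the solvability of \eqref{bw} is exactly (H3).
\end{remark}

We use the basic properties of the stochastic integral, and the fact that an adapted, mean-square continuous process has a progressively measurable version \cite{dpz}. Stochastic convolutions are always taken in such a version. (For elementary integrands they are mean-square continuous, and the general case follows by density.)

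Under (H1), a \emph{mild solution} of \eqref{fw} is a progressively measurable process $X=X^{x,u}$ with $\sup_{t\le T}E|X_t|^2<\infty$ such that, for each $t$, almost surely,
\begin{equation}\label{fwm}
X_t=S(t)x+\int_0^tS(t-s)Bu_s\,ds+\int_0^tG(t-s)X_s\,dW_s.
\end{equation}
It exists and is unique. Indeed, by It\^o's isometry the right-hand side is a strict contraction for the norm $(\sup_te^{-\beta t}E|X_t|^2)^{1/2}$ once $\int_0^Te^{-\beta t}|G(t)|^2dt<1$.

\section{The dual equation}

As in \cite{g}, a \emph{mild solution} of \eqref{bw} is a progressively measurable pair $(Y,Z)\in C([0,T];L^2(\Omega;H))\times\HH$ such that, for each $t\in[0,T]$, almost surely,
\begin{equation}\label{bwm}
Y_t=S(T-t)^*\xi+\int_t^TK(s-t)^*Z_s\,ds-\int_t^TS(s-t)^*Z_s\,dW_s,
\end{equation}
the first integral being absolutely convergent. For $g\in\HH$ we set
\[
\Phi g=\int_0^TS(T-r)g_r\,dW_r,\qquad (\Gamma g)_s=\int_0^sK(s-r)g_r\,dW_r.
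\]
The second integral is $L_2$-valued. Its integrand is a Hilbert--Schmidt operator from $\Xi$ to $L_2$, of norm at most $|K(s-r)|\,|g_r|$.

\begin{theorem}\label{t1}
Assume (H2) and (H3). For every $\xi\in L^2(\Omega,\F_T,P;H)$, equation \eqref{bw} has exactly one mild solution. Its second component is $Z=(I-\Gamma^*)^{-1}\Phi^*\xi$, and
\begin{equation}\label{est}
\sup_{t\in[0,T]}E|Y_t|^2+E\int_0^T|Z_s|^2ds\le k\,E|\xi|^2,
\end{equation}
where $k$ depends only on $A$, $C$ and $T$.
\end{theorem}

\begin{remark}
1. By Remark \ref{compare}, this contains \cite[Theorem 1]{g}. The case of a drift that is Lipschitz in $Z$ goes back to Hu and Peng \cite{hp}. Tessitore \cite{t} used duality to treat unbounded $C$, for analytic semigroups and finite-dimensional noise, under joint dissipativity.

2. The closest later results we know are those of Fuhrman, Hu and Tessitore \cite{fht} and of Hu and Tang \cite{ht}. They already control an unbounded term in $Z$ by a smoothing bound $t^{-\gamma}$, $\gamma<\frac12$, without dissipativity. They allow random coefficients, but require $S(t)$ to be Hilbert--Schmidt and the components of $C$ along a basis of $\Xi$ to be bounded. Their proofs combine duality, truncation and weak limits.

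3. Obtaining a backward solution from the adjoint of a forward operator is the principle of the transposition method; see L\"u and Zhang \cite{lz}. Our equation for $Z$ is in substance a linear backward stochastic Volterra equation. For such equations, see Yong \cite{y} for duality, Hamaguchi \cite{h} for resolvent formulae in finite dimensions, and Wang and Zheng \cite{wz} for singular kernels in Hilbert spaces. We use none of these results, and we never need to compute $\Gamma^*$. The exponential weight in Step 1 is standard; the simplification lies in Step 3.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $M=\sup_{t\le T}|S(t)|$ and $\kappa^2=\int_0^T|K(t)|^2dt$. By It\^o's isometry, $\Phi:\HH\to L^2(\Omega,\F_T,P;H)$ has norm at most $M$.

\medskip\noindent
\underline{Step 1}. \emph{The operator $I-\Gamma$ is invertible on $\HH$.}

Choose $\beta\ge0$ with $\int_0^Te^{-\beta t}|K(t)|^2dt\le\frac14$. It\^o's isometry and Fubini's theorem give
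\[
\int_0^Te^{-\beta s}E|(\Gamma g)_s|^2ds
\le\int_0^T\!\!\int_0^se^{-\beta s}|K(s-r)|^2E|g_r|^2\,dr\,ds
\le\frac14\int_0^Te^{-\beta r}E|g_r|^2dr.
\]
Hence $\|\Gamma^n\|\le e^{\beta T/2}2^{-n}$. By the Neumann series, $I-\Gamma$ and $I-\Gamma^*$ have inverses of norm at most $2e^{\beta T/2}$.

\medskip\noindent
\underline{Step 2}. \emph{For any $Z\in\HH$, formula \eqref{bwm} defines a mean-square continuous process $Y$, possibly not adapted.}

By Cauchy--Schwarz, the first integral in \eqref{bwm} converges absolutely. Together with It\^o's isometry, this gives
\begin{equation}\label{ybound}
(E|Y_t|^2)^{1/2}\le M(E|\xi|^2)^{1/2}+(\kappa+M)\|Z\|.
\end{equation}
The first and third terms of \eqref{bwm} are mean-square continuous by the strong continuity of $S^*$, the isometry and dominated convergence. If $Z$ is extended by zero, the second term equals $\int_0^TK(r)^*Z_{t+r}\,dr$. Its increment between $t$ and $t'$ has second moment at most $\kappa^2E\int_0^T|Z_{t+r}-Z_{t'+r}|^2dr$. This tends to $0$ as $t'\to t$, because translations are continuous in $L^2$.

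\medskip\noindent
\underline{Step 3}. \emph{This process is adapted if and only if $R:=\Phi^*\xi+\Gamma^*Z-Z$ is zero.}

Fix $t\in[0,T]$ and $g\in\HH$, and put
\[
N_s=\int_t^sg_r\,dW_r\quad(s\ge t),\qquad h_r=\mathbf 1_{\{r>t\}}S(r-t)g_r.
\]
The semigroup law gives
\[
\Phi h=S(T-t)N_T,\qquad (\Gamma h)_s=\mathbf 1_{\{s>t\}}K(s-t)N_s.
\]
Pair \eqref{bwm} with $N_T$ and take expectations. Inside the $ds$-integral we may replace $N_T$ by $N_s=E[N_T\,|\,\F_s]$, since $Z_s$ is $\F_s$-measurable. Applying the isometry to the last term, we obtain
\begin{equation}\label{key}
E\ip{Y_t}{N_T}=E\ip{\xi}{\Phi h}+(Z,\Gamma h)-(Z,h)=(R,h)=E\int_t^T\ip{S(r-t)^*R_r}{g_r}\,dr.
\end{equation}

Suppose $R=0$. By (H3) we can choose $g$ so that $N_T=Y_t-E[Y_t\,|\,\F_t]$. Then $E|N_T|^2=E\ip{Y_t}{N_T}=0$, so $Y_t$ is $\F_t$-measurable.

Conversely, suppose $Y$ is adapted. Then \eqref{key} vanishes for all $t$ and $g$. Thus, for almost every $(r,\omega)$, we have $S(r-t)^*R_r=0$ for all rational $t\in[0,r)$. Letting $t\uparrow r$ gives $R=0$.

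\medskip
By Steps 2 and 3, mild solutions correspond exactly to the solutions $Z\in\HH$ of $(I-\Gamma^*)Z=\Phi^*\xi$. By Step 1 there is exactly one, and $\|Z\|\le2Me^{\beta T/2}(E|\xi|^2)^{1/2}$. Together with \eqref{ybound}, this proves \eqref{est}.
\end{proof}

The operator $\Gamma$ also links the two equations. The next two statements are Propositions 1 and 2 of \cite{g}, under our weaker assumptions.

\begin{proposition}\label{p1}
Assume (H1)--(H3). The mild solutions of \eqref{fw} and \eqref{bw} satisfy
\begin{equation}\label{dual}
E\ip{X_T^{x,u}}{\xi}=E\ip{x}{Y_0}+E\int_0^T\ip{Bu_r}{Y_r}\,dr.
\end{equation}
\end{proposition}

\begin{proof}
Let
\[
a_s=S(s)x+\int_0^sS(s-r)Bu_r\,dr,\qquad b_s=K(s)x+\int_0^sK(s-r)Bu_r\,dr.
\]
Then $b\in\HH$ by (H2). Put $V=(I-\Gamma)^{-1}b$, which plays the role of $CX$, and define
\[
X_s=a_s+\int_0^sS(s-r)V_r\,dW_r.
\]
For $\tau,\sigma>0$ and $h\in H$ we have $G(\tau)S(\sigma)h=S(\tau)K(\sigma)h$. Hence, for each $t$ and almost every $s<t$,
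\[
G(t-s)X_s=S(t-s)\bigl(b_s+(\Gamma V)_s\bigr)=S(t-s)V_s\quad\text{a.s.}
\]
So $X$ satisfies \eqref{fwm}, that is, $X=X^{x,u}$. Since $X_T=a_T+\Phi V$ and $\Phi^*\xi=(I-\Gamma^*)Z$,
\begin{equation}\label{half}
E\ip{X_T}{\xi}=E\ip{a_T}{\xi}+\bigl((I-\Gamma)V,Z\bigr)=E\ip{a_T}{\xi}+(b,Z).
\end{equation}
On the other hand, for $\eta\in L^2(\Omega,\F_r,P;H)$, formula \eqref{bwm} gives
\[
E\ip{\eta}{Y_r}=E\ip{S(T-r)\eta}{\xi}+E\int_r^T\ip{K(s-r)\eta}{Z_s}\,ds.
\]
Take $\eta=Bu_r$, integrate in $r$, and add the case $r=0$, $\eta=x$. This shows that the right-hand sides of \eqref{dual} and \eqref{half} agree.
\end{proof}

\begin{proposition}\label{p2}
Assume (H1)--(H3). Call a mild solution of \eqref{bw} \emph{unobserved} if $B^*Y_t=0$ a.s.\ for every $t\in[0,T]$.

(i) System \eqref{fw} is approximately controllable at time $T$ if and only if every unobserved solution is zero.

(ii) It is approximately null-controllable at time $T$ if and only if every unobserved solution has $Y_0=0$.
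\end{proposition}

\begin{proof}
Let $\mathcal X$ be the linear space of all $X_T^{0,u}$. The states reachable from $x$ form the set $X_T^{x,0}+\mathcal X$. By \eqref{dual} and the mean-square continuity of $Y$, we have $\xi\in\mathcal X^\perp$ exactly when the solution with terminal value $\xi$ is unobserved. This proves (i).

Approximate null-controllability means that $X_T^{x,0}$ is orthogonal to $\mathcal X^\perp$ for all $x$. By \eqref{dual}, this says that $EY_0=0$ for every unobserved solution. Such a solution remains an unobserved solution after multiplication by $\mathbf 1_F$, $F\in\F_0$. So the condition is equivalent to $Y_0=0$ for all of them.
\end{proof}

\section{A necessary condition for approximate controllability}

This section does not depend on Section 3, and the filtration is arbitrary. For $\lambda\in\Xi$, define operators on $H$ by
\[
C_\lambda h=(Ch)\lambda\quad(h\in D(C)),\qquad G_\lambda(t)h=(G(t)h)\lambda\quad(h\in H).
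\]
When $W$ is one-dimensional, $C_\lambda$ is simply $\lambda C$.

\begin{theorem}\label{t2}
Assume (H1). Then $D(A^*)\subset D(C_\lambda^*)$ for all $\lambda\in\Xi$. If \eqref{fw} is approximately null-controllable at time $T$, in particular if it is approximately controllable at time $T$, then
\begin{equation}\label{N}
|B^*y|+|(A^*+C_\lambda^*-\alpha I)y|>0
\end{equation}
for all nonzero $y\in D(A^*)$, all $\lambda\in\Xi$ and all $\alpha\in\R$.
\end{theorem}

\begin{proof}
\underline{Step 1}. \emph{Two semigroup identities.}

For $y\in D(A^*)$, $z\in H$ and $t>0$,
\begin{equation}\label{i1}
\int_0^t\ip{S(r)z}{A^*y}\,dr=\ip{S(t)z}{y}-\ip{z}{y}.
\end{equation}
Take $z=C_\lambda h$ with $h\in D(C)$. By (H1), the two terms containing $S$ are bounded linear functionals of $h$. Hence $y\in D(C_\lambda^*)$ and, by density, for all $h\in H$,
\begin{equation}\label{i2}
\int_0^t\ip{G_\lambda(r)h}{A^*y}\,dr=\ip{G_\lambda(t)h}{y}-\ip{h}{C_\lambda^*y}.
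\end{equation}

\noindent
\underline{Step 2}. \emph{A weighted mean of the state.}

The process
\[
\EE_t=\exp\Bigl(\ip{\lambda}{W_t}-\tfrac12|\lambda|^2t\Bigr)=1+\int_0^t\EE_s\ip{\lambda}{dW_s}
\]
is a martingale with $E\EE_t^2=e^{|\lambda|^2t}$. Put $m_t=E[\EE_tX_t^{x,u}]$ and $v_t=E[\EE_tu_t]$. On $[0,T]$, the function $m$ is bounded and $v$ is square integrable. Multiply \eqref{fwm} by $\EE_t$ and take expectations. It\^o's isometry gives
\[
m_t=S(t)x+\int_0^tS(t-s)Bv_s\,ds+\int_0^tG_\lambda(t-s)m_s\,ds.
\]
Pair this with $A^*y$ and integrate in time. By Fubini's theorem, \eqref{i1} and \eqref{i2},
\begin{equation}\label{weak}
\ip{m_t}{y}=\ip{x}{y}+\int_0^t\Bigl(\ip{m_s}{(A^*+C_\lambda^*)y}+\ip{v_s}{B^*y}\Bigr)ds.
\end{equation}

\noindent
\underline{Step 3}. \emph{Conclusion.}

Suppose \eqref{N} fails, so that $B^*y=0$ and $(A^*+C_\lambda^*)y=\alpha y$ with $y\ne0$. Then \eqref{weak} gives $\ip{m_T}{y}=e^{\alpha T}\ip{x}{y}$ for every control. Taking $x=y$ and applying Cauchy--Schwarz, we get
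\[
E|X_T^{y,u}|^2\ge e^{(2\alpha-|\lambda|^2)T}|y|^2\qquad\text{for all }u.
\]
So \eqref{fw} is not approximately null-controllable at time $T$.
\end{proof}

\begin{remark}
1. The case $\lambda=0$ contains \cite[Proposition 4]{g}. The case $\Xi=\R$ contains \cite[Theorem 2]{g}, where $A$ is self-adjoint, $\alpha\in\R_-$, and $\lambda$ is subject to a joint dissipativity condition. The controls there are confined to a subset of the control space. This only shrinks the reachable sets, so Theorem \ref{t2} still applies. The transfer result \cite[Theorem 3]{g}, an intermediate step of the original proof, is neither used nor reproved here.

2. In \cite{g} the operator $A+C_\lambda$ generates a $C_0$-semigroup, and one could read $A^*+C_\lambda^*$ as $(A+C_\lambda)^*$. The two readings agree. Indeed, for large $\mu$, the Laplace formula for the resolvent gives
\[
|C_\lambda^*(\mu-A^*)^{-1}|\le\int_0^\infty e^{-\mu t}|G_\lambda(t)|\,dt<1.
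\]
So $\mu-A^*-C_\lambda^*$ maps $D(A^*)$ onto $H$, and it must coincide with its injective extension $\mu-(A+C_\lambda)^*$.
\end{remark}

Positive values of $\alpha$, which are excluded in \cite{g}, can give additional information.

\begin{example}
Let $A$ be the Dirichlet Laplacian on $H=L^2(0,1)$, with orthonormal eigenvectors $e_n$ and eigenvalues $-\mu_n=-n^2\pi^2$. Take $\Xi=U=\R$, $C=(-A)^{1/4}$ and $Bu=ub$, where $b\in H$ and all the coefficients $b_n=\ip{b}{e_n}$ are nonzero. Then $|G(t)|=|K(t)|\le t^{-1/4}$, so (H1) and (H2) hold.

The operator $A+\lambda C$ is diagonal, with entries $f_\lambda(\mu_n)$, where $f_\lambda(\mu)=\lambda\mu^{1/4}-\mu$. For $\lambda\le0$ the function $f_\lambda$ is injective. For $\lambda>0$ it is strictly concave and vanishes at $0$, so any value it takes twice on $(0,\infty)$ is positive. Hence every eigenvector with eigenvalue $\alpha\le0$ is a multiple of some $e_n$, and \eqref{N} holds for all $\lambda$ and all $\alpha\le0$.

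Now take $\lambda=(\mu_2-\mu_1)/(\mu_2^{1/4}-\mu_1^{1/4})$, so that $f_\lambda(\mu_1)=f_\lambda(\mu_2)$. Then $y=b_2e_1-b_1e_2$ is an eigenvector of $A+\lambda C$ with $B^*y=0$. By Theorem \ref{t2}, the system is not approximately null-controllable at any time.
\end{example}

\end{document}
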